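# Beyond the Cheeger Barrier for Local and Parameterized Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that look for small clusters in arbitrary graphs usually lose either a factor that grows with the input, or a square root, as in Cheeger's inequality. We show that the square root can be avoided if clusters may exceed their target size by an arbitrarily small polynomial factor. Fix constants $1/2\le\gamma<1$ and $(2\gamma-1)^2<\eta\le1$. Let $C$ be any set of volume at most $k$ and conductance at most $\phi$ in an undirected unweighted graph. From a single degree-weighted random node of $C$, our algorithm finds, with probability at least $1/2$, a set of volume $O(k^{1+\eta})$ and conductance $O(\phi^\gamma)$. It uses $O(k^{1+\eta}\phi^{-6}\log 2k)$ arithmetic operations. To our knowledge, previous local algorithms achieve $\gamma>1/2$ only under assumptions on the inside of $C$ or with a large seed set. The same technique gives a polynomial-time bicriteria algorithm for LambdaCC at every resolution $\lambda\le1/2$. If the optimum is $\phi|E|$, it returns a clustering whose expected cost at resolution $\lambda^{1+\eta}$ is $O(\phi^\gamma|E|)$.

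## 1 Introduction

Graph clustering seeks groups of nodes with few edges leaving them. Useful groups occur at many scales, so a clustering method needs a way to select the scale. LambdaCC [21] does this with a resolution parameter $\lambda$. Local clustering [20] does it with a bound $k$ on the volume of a cluster around a seed node.

Bengali and Veldt [6] gave fast constant-factor algorithms for LambdaCC when $\lambda\ge1/2$, and asked for combinatorial algorithms with good guarantees at all resolutions. Small $\lambda$ is the difficult case. Clusters may then be large and sparse, and the canonical LP relaxation has a logarithmic integrality gap [11, 13]. If the best clustering cuts one percent of the edges of a large graph, a logarithmic approximation promises nothing.

Random walks give guarantees that do not depend on the size of the graph, but they turn conductance $\phi$ into $\sqrt\phi$. This loss is known as the *Cheeger barrier*. It persists in the algorithms of Kwok and Lau [15] and Oveis Gharan and Trevisan [18], which are allowed to return a set of volume $O(k^{1+\eta})$.

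**The present work: a better exponent from any polynomial slack.** We show that this slack permits every exponent
$$\gamma<\frac{1+\sqrt\eta}{2}\qquad(0<\eta\le1).$$
Our main result, Theorem 4.1, is a single-seed local algorithm with output conductance $O(\phi^\gamma)$ and volume $O(k^{1+\eta})$. It assumes nothing about the target beyond its volume and conductance, and its runtime is independent of the size of the graph. For example, volume $O(k^{1.05})$ suffices for conductance $O(\phi^{0.6})$, and volume $O(k^{1.26})$ suffices for $O(\phi^{3/4})$.

We then obtain the same tradeoff for LambdaCC with $\lambda\le1/2$, where the slack replaces $\lambda$ by $\lambda^{1+\eta}$ (Theorem 5.2). It also holds for partitioning into clusters of bounded size (Corollary 5.3). All three results are bicriteria, and none is a constant-factor approximation.

The algorithms use a nonlinear diffusion that pushes more mass across gentle slopes than a random walk does. The usual proof that a walk stays in a cluster adds up the walks from all seeds, and so depends on linearity. We instead track the *geometric mean* of this sum over the cluster. Nonlinearity can lower that mean, but we can compensate by creating a little mass on each edge. The compensation needed is only quadratic in $2\gamma-1$, while the gain from spreading mass is linear in $\eta$. This is the source of the condition $\eta>(2\gamma-1)^2$.

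## 2 Preliminaries and Related Work

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and degrees $d_i\ge1$. For $S\subseteq V$, let $\operatorname{vol}(S)=\sum_{i\in S}d_i$, and let $\operatorname{cut}(S)$ count the edges leaving $S$. The *conductance* of a nonempty set $S$ is $\operatorname{cut}(S)/\operatorname{vol}(S)$. Runtimes count real arithmetic operations, including powers and table lookups.

### 2.1 The LambdaCC Framework

At resolution $\lambda\in(0,1)$, a clustering pays $1-\lambda$ for each edge between clusters and $\lambda$ for each non-edge inside a cluster. We write $\mathbf{CC}_{(\lambda)}$ for the minimum cost.

Constant factors are known for $\lambda\ge1/2$ [6, 21], including a recent 1.387-approximation at $\lambda=1/2$ [10]. For smaller $\lambda$, the following is a special case of a theorem of Jafarov et al. We use it only in Theorem 5.2(b).

**Theorem 2.1 ([13]).** *For $\lambda\le1/2$, LambdaCC has a randomized polynomial-time $(3+2\ln(1/\lambda))$-approximation.*

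### 2.2 Local Clustering and Small Sparse Cuts

**Random walks.** Spielman and Teng [20] introduced local clustering by truncated random walks, and Andersen, Chung and Lang [2] improved it using PageRank. The algorithms of [15, 18] achieve conductance $O(\sqrt{\phi/\eta})$ with polynomial slack in volume. Their analysis, like that of Arora, Barak and Steurer [4], compares the mass retained in a cluster with the decay of a norm. We follow this outline.

For balanced cuts, the exponent $1/2$ is optimal under the Small-Set Expansion Hypothesis [19]. Convex relaxations give bounds linear in $\phi$, but with factors that grow with the input [5].

**Additional assumptions.** The square root can be avoided when the target is well connected internally [22, 23], or when a given seed set overlaps it substantially [3, 9, 17]. The $p$-norm methods of Fountoulakis, Wang and Yang [9] and Liu and Gleich [17] are the closest to ours. They also interpolate between spectral and flow guarantees, but their bounds depend on this overlap.

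**Borrowed tools.** Lemma 3.4 is the standard step behind Cheeger inequalities for $p$-Laplacians [1, 7]. Lemma 3.1 is a relative of the Stroock–Varopoulos inequalities for Markov semigroups (see [8]). The potential in Section 4 is a bounded variant of the capacity used in matrix scaling [12, 16]. The rounding in Section 5 is due to Kleinberg and Tardos [14]. We prove what we need from these tools.

## 3 Compensated Diffusion

Fix $1/2\le\gamma<1$ and $(2\gamma-1)^2<\eta\le1$. Constants in $O(\cdot)$ depend only on $\gamma$ and $\eta$. Set
$$\theta=2\gamma-1,\quad q=1/\gamma,\quad r=1+\eta,\quad \kappa=\eta-\theta^2,\quad \varepsilon_0=\min\{10^{-4},(\kappa/64)^{1/\eta}\}.$$

**Definition.** For $\alpha,\beta\ge0$, let $a=a(\alpha,\beta)=(\alpha-\beta)/(\alpha+\beta)$, with $a(0,0)=0$. Put $\sigma(a)=\operatorname{sgn}(a)|a|^{q-1}$ and
$$D(\alpha,\beta)=(\alpha+\beta)\big(\theta^2|a|^q-\sigma(a)\big).$$
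For $0<\varepsilon\le\varepsilon_0$, one diffusion step maps $f:V\to\mathbb R_{\ge0}$ to
$$(Wf)(i)=f(i)+\frac{\varepsilon}{d_i}\sum_{j:(i,j)\in E}D\big(f(i),f(j)\big).$$
The term $\sigma(a)$ moves mass toward the smaller value, and $\theta^2|a|^q$ is the compensation. When $\gamma=1/2$, this is a lazy random walk.

Since $D(\alpha,\beta)\ge0$ for $\alpha\le\beta$, and $|a|\le1$,
$$-2\alpha\le D(\alpha,\beta)\le2(\alpha+\beta).\tag{1}$$
Hence $Wf\ge(1-2\varepsilon)f$. Also $W(cf)=cWf$ for $c\ge0$. We measure $f$ by its norm and its energy,
$$\|f\|^r=\sum_i d_if(i)^r,\qquad \mathcal E(f)=\sum_{(i,j)\in E}\big(f(i)^r+f(j)^r\big)\,\big|a(f(i),f(j))\big|^q .$$

**Retention inside a cluster.** The first lemma determines how much compensation is needed.

**Lemma 3.1.** *Every finitely supported real random variable $a$ satisfies*
$$\mathbb E[a]\,\mathbb E[\sigma(a)]+\theta^2\,\mathbb E|a|^q\ge0.$$

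*Proof.* Let $t=\operatorname{sgn}(a)|a|^{q/2}$, so $|a|=|t|^{1+\theta}$ and $|\sigma(a)|=|t|^{1-\theta}$. Let $(a',t')$ be an independent copy. We claim that
$$a\sigma(a')+a'\sigma(a)\ge2tt'-\theta^2(t^2+t'^2).$$
This is clear if $tt'=0$. Otherwise the left side equals $2tt'\cosh(\theta x)$, where $x=\ln|t/t'|$. If $tt'>0$, it is at least $2tt'$. If $tt'<0$, use the identity $2|tt'|\cosh x=t^2+t'^2$ and the power series bound $\cosh(\theta x)\le1+\theta^2\cosh x$.

Taking expectations gives $\mathbb E[a]\,\mathbb E[\sigma(a)]\ge(\mathbb Et)^2-\theta^2\,\mathbb Et^2$. ∎

**Lemma 3.2.** *Let $\{f_y\}$ be finitely many nonnegative vectors and let $\delta>0$. Put $Z_i=\delta+\sum_yf_y(i)$ and $Z_i'=\delta+\sum_y(Wf_y)(i)$. Then every $C\subseteq V$ satisfies*
$$\sum_{i\in C}d_i\ln\frac{Z_i'}{Z_i}\ge-3\varepsilon\operatorname{cut}(C)-3\varepsilon^2\operatorname{vol}(C).$$

*Proof.* For adjacent $i,j$, let $x_{ij}=\varepsilon\sum_yD(f_y(i),f_y(j))/Z_i$. By (1), $x_{ij}\ge-2\varepsilon$. The ratio $Z_i'/Z_i$ is the average of $1+x_{ij}$ over the neighbors of $i$, so concavity gives
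$$d_i\ln(Z_i'/Z_i)\ge\sum_{j:(i,j)\in E}\ln(1+x_{ij}).$$

Fix an edge $(i,j)$ and put $S=Z_i+Z_j$. Let $a$ equal $a(f_y(i),f_y(j))$ with probability $(f_y(i)+f_y(j))/S$, and equal $0$ with the remaining probability $2\delta/S$. Then $Z_i-Z_j=S\,\mathbb E[a]$, and
$$x_{ij}=\frac{\varepsilon S}{Z_i}\big(\theta^2\mathbb E|a|^q-\mathbb E[\sigma(a)]\big),\qquad x_{ji}=\frac{\varepsilon S}{Z_j}\big(\theta^2\mathb E|a|^q+\mathbb E[\sigma(a)]\big).$$
By Lemma 3.1,
$$x_{ij}+x_{ji}=\frac{\varepsilon S^2}{Z_iZ_j}\Big(\theta^2\mathbb E|a|^q+\mathbb E[a]\,\mathbb E[\sigma(a)]\Big)\ge0 .$$
Two numbers that are at least $-2\varepsilon$ and have a nonnegative sum satisfy $(1+x_{ij})(1+x_{ji})\ge1-4\varepsilon^2$. Each of the at most $\operatorname{vol}(C)/2$ edges inside $C$ therefore contributes at least $\ln(1-4\varepsilon^2)\ge-6\varepsilon^2$. Each edge leaving $C$ contributes at least $\ln(1-2\varepsilon)\ge-3\varepsilon$. ∎

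**Decay of the norm.** If $\alpha,\beta>0$ and $|a(\alpha,\beta)|=\tanh x$, then $|\alpha^p-\beta^p|/(\alpha^p+\beta^p)=\tanh(px)$ for $p>0$. Since $\tanh$ is concave on $[0,\infty)$ and $\eta\le1\le r$,
$$|\alpha^\eta-\beta^\eta|\ge\eta|a|(\alpha^\eta+\beta^\eta),\qquad|\alpha^r-\beta^r|\le r|a|(\alpha^r+\beta^r).\tag{2}$$
Both inequalities also hold when $\alpha\beta=0$.

**Lemma 3.3.** *Every $f\ge0$ satisfies $\|Wf\|^r\le(1+128\varepsilon^2)\|f\|^r-\frac{\varepsilon\kappa}{2}\mathcal E(f)$.*

*Proof.* The value $(Wf)(i)$ is the average of the nonnegative numbers $f(i)+\varepsilon D(f(i),f(j))$. By convexity, it suffices to prove, for each edge,
$$(\alpha+\varepsilon D(\alpha,\beta))^r+(\beta+\varepsilon D(\beta,\alpha))^r\le(\alpha^r+\beta^r)\Big(1+128\varepsilon^2-\frac{\varepsilon\kappa}2|a|^q\Big).$$
By homogeneity, assume $\alpha+\beta=1$. Then $|D|\le2$, $\alpha^\eta+\beta^\eta\ge1$, and $1/2\le\alpha^r+\beta^r\le1$. By (2), the first-order term in $\varepsilon$ on the left is
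$$-r\varepsilon|a|^{q-1}\Big(|\alpha^\eta-\beta^\eta|-\theta^2|a|(\alpha^\eta+\beta^\eta)\Big)\le-\varepsilon\kappa|a|^q .$$
It remains to bound the remainder by $64\varepsilon^2+\frac{\varepsilon\kappa}2|a|^q$.

**Case 1:** $|a|\le1/2$. Both arguments stay above $1/8$, where the second derivative of $x^r$ is at most $16$. The remainder is at most $2\cdot8(2\varepsilon)^2=64\varepsilon^2$.

**Case 2:** $|a|>1/2$. Write $x_+=\max\{x,0\}$. Integrating $|x^\eta-x'^\eta|\le|x-x'|^\eta$ gives
$$(x+h)_+^r\le x^r+rx^\eta h+|h|^r\qquad(x\ge0,\ h\in\mathbb R).\tag{3}$$
The remainder is thus at most $2(2\varepsilon)^r\le8\varepsilon^{1+\eta}\le\varepsilon\kappa/8\le\frac{\varepsilon\kappa}2|a|^q$. ∎

Small energy implies small variation across edges, with exponent $\gamma$.

**Lemma 3.4.** *Every $f\ge0$ satisfies $\sum_{(i,j)\in E}|f(i)^r-f(j)^r|\le2\,\|f\|^{r(1-\gamma)}\,\mathcal E(f)^\gamma$.*

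*Proof.* Apply the second inequality in (2) to each edge. Then apply Hölder's inequality with exponent $q=1/\gamma$ and weights $f(i)^r+f(j)^r$, which sum to $\|f\|^r$. ∎

## 4 A Local Clustering Algorithm

### 4.1 DiffuseTrimBoost algorithm

Algorithm 1 repeats three steps:

1. *Diffuse:* apply $W$, which lowers the norm when the energy is large.
2. *Trim:* reduce every entry slightly, which lowers the norm substantially when the vector is spread too widely.
3. *Boost:* scale the vector up slightly and add a little mass at the seed.

It stops when the boost lifts the norm above one. We write $\mathbf 1_y$ for the indicator vector of node $y$.

> **Algorithm 1** DiffuseTrimBoost$(G,y,k,\phi)$
>
> **Input:** Seed $y$, volume bound $k\ge d_y$, and $\phi\in(0,1]$.
>
> 1. Set $\varepsilon=\min\{\varepsilon_0,\phi\}$, $\rho=108\,\varepsilon\phi$, $\tau=\varepsilon\phi/k$ and $t_0=1/(10^4k)$.
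> 2. Set $e_y=d_y^{-1/r}\mathbf 1_y$ and $f=e_y$.
> 3. Repeat $T=\lfloor\ln(1+k)/(\varepsilon\phi)\rfloor+1$ times:
>    - *Diffuse:* $g=Wf$.
>    - *Trim:* $h(i)=g(i)-\tau$ if $g(i)\ge2\tau$, and $h(i)=0$ otherwise.
>    - *Boost:* $f^+=(1+\rho)h+\rho e_y$.
>    - If $\|f^+\|>1$, return a set of least conductance among the nonempty sets $\{i:f(i)>t\}$ with $t\ge t_0$. Otherwise set $f=f^+$.
> 4. Report failure.

**Theorem 4.1.** *Fix $1/2\le\gamma<1$ and $(2\gamma-1)^2<\eta\le1$, and let $\phi\in(0,1]$.*

*(a) Every set returned by Algorithm 1 has volume $O(k^{1+\eta})$ and conductance $O(\phi^\gamma)$.*

*(b) If $C$ has volume at most $k$ and conductance at most $\phi$, then the seeds in $C$ for which the algorithm fails have total volume less than $\operatorname{vol}(C)/2$.*

*(c) The algorithm uses $O(k^{1+\eta}\phi^{-6}\log2k)$ operations.*

*Proof of (a).* In the last iteration, $\|f\|\le1<\|f^+\|$. Since $\|e_y\|=1$, we have $\|h\|\ge(1-\rho)/(1+\rho)$, and so $\|h\|^r\ge1-4\rho$. As $h\le g$, Lemma 3.3 gives $\|f\|^r\ge1/2$. It also gives
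$$\big(\|g\|^r-\|h\|^r\big)+\frac{\varepsilon\kappa}2\mathcal E(f)\le128\varepsilon^2+4\rho\le560\,\varepsilon\phi.\tag{4}$$
Both terms on the left are nonnegative, so $\mathcal E(f)\le1120\,\phi/\kappa$.

Entrywise, $h\le g-\min\{g,\tau\}$ and $g\ge f/2$. Using $\tau\le t_0$, we get
$$g^r-h^r\ge g^\eta\min\{g,\tau\}\ge\tfrac14f^\eta\min\{f,\tau\}\ge\frac{\tau}{4t_0}\min\{f,t_0\}^r.$$
With (4), this yields $\sum_id_i\min\{f(i),t_0\}^r\le2240\,\varepsilon\phi\,t_0/\tau<1/4$.

Let $F=(f^r-t_0^r)_+$. Then $\sum_id_iF(i)\ge1/4$, and Lemma 3.4 gives $\sum_{(i,j)\in E}|F(i)-F(j)|\le2\mathcal E(f)^\gamma$. These two sums are the integrals, over $x\ge0$, of the volume and the cut of $\{F>x\}$. Some nonempty level set therefore has conductance at most $8(1120\,\phi/\kappa)^\gamma$. Since $\|f\|\le1$, every set considered has volume at most $t_0^{-r}=(10^4k)^{1+\eta}$. ∎

*Proof of (b).* Let $B\subseteq C$ be the set of failing seeds, and suppose that $\operatorname{vol}(B)\ge\operatorname{vol}(C)/2$. Consider their runs simultaneously, with current vectors $\mathbf f=(f_y)_{y\in B}$. For $c\in(0,1]^B$, define
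$$J(\mathbf f,c)=\sum_{i\in C}d_i\ln\Big(1+\sum_{y\in B}d_yc_yf_y(i)\Big)-\sum_{y\in B}d_y\ln c_y,\qquad\Psi(\mathbf f)=\inf_cJ(\mathbf f,c).$$
Clearly $\Psi\ge0$. After every iteration of a failing run, $\|f_y\|\le1$, so all entries are at most one. Taking $c\equiv1$ shows that
$$\Psi\le\operatorname{vol}(C)\ln(1+k)\tag{5}$$
after every iteration. We now bound the effect of each step.

*Diffuse.* For fixed $c$, apply Lemma 3.2 with $\delta=1$ to the vectors $d_yc_yf_y$, using homogeneity of $W$. Since $\operatorname{cut}(C)\le\phi\operatorname{vol}(C)$ and $\varepsilon\le\phi$, the value $J$ falls by at most $6\varepsilon\phi\operatorname{vol}(C)$. This holds for every $c$, so it holds for $\Psi$.

*Trim.* Each entry falls by at most $2\tau$, so each inner sum falls by at most $2\tau k=2\varepsilon\phi$. The function $\ln(1+z)$ is 1-Lipschitz for $z\ge0$. Thus $\Psi$ falls by at most $2\varepsilon\phi\operatorname{vol}(C)$.

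*Boost.* Fix $c$ and put $z_i=\sum_{y\in B}d_yc_yh_y(i)$. After the boost, the inner sum at $i$ is at least $(1+\rho)z_i$. If $i\in B$, it is at least $(1+\rho)z_i+\rho c_i$, because $d_i^{1-1/r}\ge1$. Let $B_1=\{y\in B:c_y\ge1/2\}$.

**Case 1:** $\operatorname{vol}(B_1)\ge\operatorname{vol}(B)/2$. For $i\in B_1$, we have $1+(1+\rho)z_i+\rho c_i\ge(1+\rho/2)(1+z_i)$. No other term decreases, so
$$J(\mathbf f^+,c)\ge J(\mathbf h,c)+\operatorname{vol}(B_1)\ln(1+\rho/2).$$

**Case 2:** $\operatorname{vol}(B\setminus B_1)\ge\operatorname{vol}(B)/2$. Let $c'$ equal $(1+\rho)c$ on $B\setminus B_1$ and $c$ on $B_1$. Then $c'\in(0,1]^B$, and the inner sum of $(\mathbf h,c')$ at $i$ is at most $(1+\rho)z_i$. Therefore
$$J(\mathbf f^+,c)\ge J(\mathbf h,c')+\operatorname{vol}(B\setminus B_1)\ln(1+\rho).$$

Since $\ln(1+\rho/2)\ge\rho/3$, both cases give
$$J(\mathbf f^+,c)\ge\Psi(\mathbf h)+\frac{\rho}{12}\operatorname{vol}(C)=\Psi(\mathbf h)+9\varepsilon\phi\operatorname{vol}(C).$$

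Each full iteration therefore raises $\Psi$ by at least $\varepsilon\phi\operatorname{vol}(C)$. After $T$ iterations this contradicts (5). ∎

### 4.2 Runtime Analysis

*Proof of (c).* Apart from the entry at the seed, every nonzero entry of $f$ is at least $\tau$. Since $\|f\|\le1$ and $\varepsilon=\Theta(\phi)$, the support of $f$ has volume at most $k+\tau^{-r}=O(k^{1+\eta}\phi^{-4})$. Because $D(0,0)=0$, an iteration needs to visit only the edges that touch the support. There are $T=O(\phi^{-2}\log2k)$ iterations. The final sweep sorts and scans a set of volume $O(k^{1+\eta})$. ∎

## 5 LambdaCC Algorithms

LambdaCC requires a partition of all nodes, and it measures clusters by cardinality instead of volume. To handle unequal degrees, we evolve $n$ vectors $(f_y)_{y\in V}$ together and keep every node about equally covered.

### 5.1 Clustering with size budgets

Give each node $i$ a *budget* $b_i\ge1$ and a *seed vector* $p_i\ge0$ with $\sum_yp_i(y)^r\le1$. Call a clustering *admissible* if each cluster $C$ has a number $\delta_C\ge1/8$ such that
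$$\sum_{y\in C}p_i(y)\ge\delta_C\quad\text{and}\quad|C|\le b_i\delta_C\qquad\text{for all }i\in C.\tag{6}$$
Write $m_i=\sum_yf_y(i)^r$. To *move along $H$* means to replace each $f_y(i)$ by $(f_y(i)+\zeta H_y(i))_+$, where $\zeta=(2^{18}n^4)^{-1/\eta}$. Unspecified entries of $H$ are zero.

> **Algorithm 2** Balancing and rounding the diffusion
>
> **Input:** $G$, budgets, seed vectors, and $\phi\in[1/|E|,1]$.
>
> Set $\varepsilon=\min\{\varepsilon_0,\phi\}$ and $f_y=0$ for all $y$. While some rule applies, use the first that does:
>
> 1. If $m_i>2$ for some $i$, move along $H_y(i)=-f_y(i)$ for all $y$.
> 2. If $m_i<1/2$ for some $i$, move along $H_y(i)=f_y(i)+p_i(y)/4$ for all $y$.
> 3. If $\sum_yf_y(i)^\eta>5b_i$ for some $i$, move along $H_y(i)=-1$ for all $y$.
> 4. If $\sum_{j:b_j\le b_i}f_y(j)^\eta>5b_i$ for some $i,y$, move along $H_y(j)=-1/d_j$ for all $j$ with $b_j\le b_i$.
> 5. If $\sum_y\mathcal E(f_y)>1100\,\phi\operatorname{vol}(V)/\kappa$, replace every $f_y$ by $Wf_y$.
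>
> *Round:* Until all nodes are clustered, draw $y\in V$ and $x\in(0,2]$ uniformly. The unclustered nodes with $f_y(i)^r\ge x$, if any, form a new cluster.

**Theorem 5.1.** *If some admissible clustering cuts at most $\phi|E|$ edges, then the loop of Algorithm 2 stops within $n^2\ln(128n)/\min\{\zeta/8,\varepsilon\phi\}$ steps. Whenever it stops, the rounding cuts $O(\phi^\gamma|E|)$ edges in expectation, and every node $i$ satisfies*
$$\sum_{j:b_j\le b_i}\Pr[i\text{ and }j\text{ share a cluster}]\le50\,b_i^{1+\eta}.\tag{7}$$

*Proof.* **Termination.** Let $C(i)$ be the cluster of $i$ in the admissible clustering. Define
$$Z_i=\frac{\delta_{C(i)}}4+\sum_{y\in C(i)}f_y(i),\qquad\Psi=\sum_id_i\Big(\ln Z_i-\frac{m_i}r\Big).$$
Only Rules 2 and 5 increase entries. They apply only when all entries are at most 2, and they add at most 1. So entries never exceed 3, and $|H_y(i)|\le3$.

By (6), $\delta_C\le n$, and hence $1/32\le Z_i\le4n$. Initially all $m_i$ are zero, so $\Psi$ can rise by at most $n^2\ln(128n)$ in total.

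The derivative of $\Psi$ along $H$ is
$$\sum_id_i\sum_yH_y(i)\Big(\frac{\mathbf 1[y\in C(i)]}{Z_i}-f_y(i)^\eta\Big).$$
It is at least $1/4$ for each of the first four rules:

- **Rule 1:** It is at least $d_i(m_i-1)\ge1$.
- **Rule 2:** By (6), $\sum_{y\in C(i)}H_y(i)\ge Z_i$. Hölder's inequality gives $\sum_yf_y(i)^\eta p_i(y)\le m_i^{\eta/r}\le1$. So it is at least $d_i(1-\frac12-\frac14)$.
- **Rule 3:** By (6), $|C(i)|/Z_i\le4b_i$. So it is at least $d_ib_i$.
- **Rule 4:** Each $j\in C(y)$ with $b_j\le b_i$ has $1/Z_j\le4b_i/|C(y)|$. So it is at least $5b_i-4b_i$.

Taking positive parts can only increase the logarithms. By $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and by (3), the error in the first-order estimate of a move is at most
$$n^2(96n\zeta)^2+n^3(3\zeta)^r\le2^{15}n^4\zeta^{r}=\zeta/8.$$
Each move therefore raises $\Psi$ by at least $\zeta/8$.

For Rule 5, apply Lemma 3.2 to each cluster $C$, with the vectors $(f_y)_{y\in C}$ and $\delta=\delta_C/4$. As $\sum_C\operatorname{cut}(C)\le\phi\operatorname{vol}(V)$, the logarithmic part of $\Psi$ falls by at most $6\varepsilon\phi\operatorname{vol}(V)$. Since $\sum_y\|f_y\|^r=\sum_id_im_i\le2\operatorname{vol}(V)$, Lemma 3.3 shows that the other part rises by at least
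$$\frac{\varepsilon\kappa}4\sum_y\mathcal E(f_y)-256\,\varepsilon^2\operatorname{vol}(V)\ge19\,\varepsilon\phi\operatorname{vol}(V).$$
The net gain exceeds $\varepsilon\phi$, which proves the bound on the number of steps.

**Rounding.** At termination, $1/2\le m_i\le2$ for all $i$. Each draw captures a given node with probability at least $1/(4n)$, so rounding takes expected polynomial time. Considering the first draw that captures $i$ or $j$, we see that they share a cluster with probability
$$\frac{\sum_y\min\{f_y(i),f_y(j)\}^r}{\sum_y\max\{f_y(i),f_y(j)\}^r}.$$
The denominator is at least $1/2$, so they are separated with probability at most $2\sum_y|f_y(i)^r-f_y(j)^r|$. By Lemma 3.4 and Hölder's inequality, the expected number of cut edges is at most
$$4\,\big(2\operatorname{vol}(V)\big)^{1-\gamma}\Big(\sum_y\mathcal E(f_y)\Big)^\gamma=O(\phi^\gamma|E|).$$

Finally, they share a cluster with probability at most $2\sum_yf_y(i)f_y(j)^\eta$. Since Rule 4 does not apply, the left side of (7) is at most $10b_i\sum_yf_y(i)$. Since Rule 3 does not apply, Hölder's inequality gives
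$$\sum_yf_y(i)\le\Big(\sum_yf_y(i)^\eta\Big)^\eta m_i^{1-\eta}\le(5b_i)^\eta2^{1-\eta}\le5b_i^\eta.\qquad∎$$

We need not know $\phi$. We try $\phi=1/|E|,2/|E|,\dots,1$ in order, abandon any run that exceeds its step bound, and round the first run that stops.

### 5.2 Guarantees for small resolution parameters

**Theorem 5.2.** *Fix $1/2\le\gamma<1$ and $(2\gamma-1)^2<\eta\le1$. Given $G$ and $\lambda\in(0,1/2]$, write $\mathbf{CC}_{(\lambda)}=\phi|E|$.*

*(a) In expected polynomial time, and without solving any convex relaxation, one can find a clustering that in expectation cuts $O(\phi^\gamma|E|)$ edges and places $O(|E|/\lambda^{1+\eta})$ node pairs together.*

*(b) In expected polynomial time, one can find a clustering whose expected LambdaCC cost at resolution $\lambda^{1+\eta}$ is $O(\phi^\gamma|E|)$.*

*Proof.* (a) Fix an optimal clustering. Suppose node $i$ has $\ell$ neighbors in its cluster $C$. Making $i$ a singleton changes the cost by $\ell-\lambda(|C|-1)$, which must be nonnegative. Hence
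$$|C|\le2d_i/\lambda\qquad\text{for all }i\in C.\tag{8}$$
If the connected components of $G$ satisfy (8), return them. Otherwise the optimum cuts some number $K\ge1$ of edges, and $K\le2\phi|E|$.

For the analysis, refine the optimum as follows. While some node in a non-singleton cluster has fewer than $d_i/4$ neighbors there, remove it and make it a singleton. Count the pairs consisting of a cut edge and an endpoint that has not been removed. Initially there are $2K$ such pairs. Removing $i$ cuts fewer than $d_i/4$ new edges and lowers the count by more than $d_i/2$. The refined clustering therefore cuts at most $2K$ edges, and it still satisfies (8).

Let $N(i)$ be the set of neighbors of $i$, and choose
$$p_i=\tfrac12\big(\mathbf 1_i+d_i^{-1/r}\mathbf 1_{N(i)}\big),\qquad b_i=16\,d_i^{1/r}/\lambda.$$
Then $\sum_yp_i(y)^r=2^{1-r}\le1$. We check that the refined clustering is admissible. For a singleton, take $\delta_C=1/8$. For any other cluster, let $d$ be the smallest degree among its nodes and take $\delta_C=d^{\eta/r}/8$. Every $i\in C$ then has
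$$\sum_{y\in C}p_i(y)\ge d_i^{\eta/r}/8\ge\delta_C,\qquad|C|/\delta_C\le16\,d^{1/r}/\lambda\le b_i.$$
Theorem 5.1 gives the bound on cut edges. Charge each pair placed together to a node of the pair with the largest budget. By (7), the expected number of such pairs is at most $50\sum_ib_i^{r}=O(|E|/\lambda^{1+\eta})$.

(b) Let $\eta'=\eta-\kappa/2$, which exceeds $(2\gamma-1)^2$. Run part (a) with $\eta'$, and also run the algorithm of Theorem 2.1. Return the clustering that is cheaper at resolution $\lambda^{1+\eta}$. Note that $\phi\le1$, by comparison with the clustering into singletons.

**Case 1:** $\phi\ge\lambda^{\kappa/2}$. The first clustering has expected cost at most
$$O(\phi^\gamma|E|)+\lambda^{1+\eta}\,O(|E|/\lambda^{1+\eta'})=O\big((\phi^\gamma+\lambda^{\kappa/2})|E|\big)=O(\phi^\gamma|E|).$$

**Case 2:** $\phi<\lambda^{\kappa/2}$. Lowering the resolution from $\lambda\le1/2$ at most doubles the cost of any clustering. If $\phi=0$, the second clustering costs zero. Otherwise its expected cost is at most
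$$2\Big(3+\frac4\kappa\ln\frac1\phi\Big)\phi|E|,$$
which is $O(\phi^\gamma|E|)$ because $\gamma<1$. ∎

**Corollary 5.3.** *Fix $\gamma$ and $\eta$ as above. Suppose $G$ can be partitioned into clusters of at most $s$ nodes by cutting $\phi|E|$ edges. Given $s$, one can find in expected polynomial time a partition into clusters of at most $100s^{1+\eta}$ nodes that cuts $O(\phi^\gamma|E|)$ edges in expectation.*

*Proof.* If all connected components have at most $s$ nodes, return them. Otherwise apply Theorem 5.1 with $p_i=\mathbf 1_i$, $b_i=s$ and $\delta_C=1$. By (7) and Markov's inequality, each node lands in a cluster of at most $100s^{1+\eta}$ nodes with probability at least $1/2$.

Repeat the rounding independently. In each repetition, the unassigned nodes of each such cluster become a final cluster. An edge is cut only if its endpoints are separated in a repetition that starts with both unassigned. The expected number of such repetitions is at most two, so the expected cut at most doubles. ∎

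## 6 Conclusion

Any polynomial slack in cluster size is enough to improve on the square root in Cheeger-type guarantees. This holds for local clustering from a single seed, for partitioning into small clusters, and for LambdaCC at resolutions $\lambda\le1/2$.

Three questions remain open here. First, our exponent tends to $1/2$ as $\eta\to0$. We did not obtain conductance $O(\phi)$ with volume $O(k^{1+\eta})$ for every fixed $\eta>0$ in polynomial time. Second, Algorithm 1 is local, but our bound for Algorithm 2 is a large polynomial, and a nearly linear-time version would be valuable. Third, we have neither optimized the constants nor run experiments, so the practical value of compensated diffusion is untested.

## References

[1] S. Amghibech. Eigenvalues of the discrete $p$-Laplacian for graphs. *Ars Combinatoria*, 2003.

[2] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.

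[3] R. Andersen, K. Lang. An algorithm for improving graph partitions. *SODA*, 2008.

[4] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for Unique Games and related problems. *FOCS*, 2010.

[5] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, R. Schwartz. Min-max graph partitioning and small set expansion. arXiv:1110.4319.

[6] V. Bengali, N. Veldt. Faster approximation algorithms for parameterized graph clustering and edge labeling. *CIKM*, 2023. arXiv:2306.04884.

[7] T. Bühler, M. Hein. Spectral clustering based on the graph $p$-Laplacian. *ICML*, 2009.

[8] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 1996.

[9] K. Fountoulakis, D. Wang, S. Yang. $p$-Norm flow diffusion for local graph clustering. *ICML*, 2020.

[10] D. García-Soriano, A. Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829.

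[11] D. Gleich, N. Veldt, A. Wirth. Correlation clustering generalized. arXiv:1809.09493.

[12] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electronic Journal of Combinatorics*, 2008.

[13] J. Jafarov, S. Kalhan, K. Makarychev, Y. Makarychev. Correlation clustering with asymmetric classification errors. *ICML*, 2020. arXiv:2108.05696.

[14] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 2002.

[15] T. C. Kwok, L. C. Lau. Finding small sparse cuts locally by random walk. arXiv:1204.4666.

[16] N. Linial, A. Samorodnitsky, A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 2000.

[17] M. Liu, D. Gleich. Strongly local $p$-norm-cut algorithms for semi-supervised learning and local graph clustering. *NeurIPS*, 2020.

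[18] S. Oveis Gharan, L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. *FOCS*, 2012.

[19] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. *CCC*, 2012.

[20] D. Spielman, S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM Journal on Computing*, 2013.

[21] N. Veldt, D. Gleich, A. Wirth. A correlation clustering framework for community detection. *WWW*, 2018.

[22] D. Wang, K. Fountoulakis, M. Henzinger, M. Mahoney, S. Rao. Capacity releasing diffusion for speed and locality. *ICML*, 2017.

[23] Z. A. Zhu, S. Lattanzi, V. Mirrokni. A local algorithm for finding well-connected clusters. *ICML*, 2013.
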